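\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Wasserstein Nearest-Neighbor Search within Factors\\ $5+\eps$ and $3+\eps$ for Arbitrary Ground Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distance compares two distributions by the cost of moving one onto the other.
Retrieval under this distance evaluates one query against many candidates, so each evaluation should take time nearly linear in the support size $s$.
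Tree methods achieve this speed, but their accuracy guarantees deteriorate with $s$.
For uniform weights in $\ell_1^D$, the bound given for kd-Flowtree is $O(D^{1-1/\log s}\log^2 s)$, and the best published bound for Flowtree is nearly logarithmic in $s$.
In this paper, we propose \emph{Shortcut-Flowtree}, which improves a tree plan by sampling new edges where the current flow is expensive.
It returns a $(5+\eps)$-approximate nearest neighbor for every ground metric and for arbitrary weights.
Its time per candidate is linear in $s$ up to logarithmic factors, after the distances from the query to the ground set have been tabulated once.
For datasets larger than a fixed power of $s$, we obtain the factor $3+\eps$ deterministically, with an amortized time per candidate proportional to $s^{1+\gamma}$ for any fixed $\gamma>0$.
In $\ell_1^D$, a randomized version attains $3+\eps$ without the distance table.
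\end{abstract}

\section{Introduction}
Optimal transport (OT) asks for the cheapest way to rearrange one probability distribution into another.
When moving a unit of mass costs the distance it travels, the optimal value is the Wasserstein distance $W_1$.
It is a standard dissimilarity for images~\cite{rubner} and for documents represented by word embeddings~\cite{kusner}.

In retrieval, we are given candidates $\mu_1,\dots,\mu_n$ and a query $\nu$, each supported on at most $s$ points of a ground set of size $N$.
The task is to find the candidate closest to $\nu$.
Even reading every cost matrix takes $ns^2$ steps, so large datasets require estimates that can be computed in about $s$ steps per candidate.

Trees provide such estimates.
Flowtree, due to Backurs et al.~\cite{backurs}, matches mass greedily on a random quadtree and prices the result in the ground metric.
For uniform weights it finds an $O(\log^2 s)$-approximate nearest neighbor.
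Chen et al.~\cite{chen} improved the factor to $\log s\,(\log\log s)^{O(1)}$.
Teshigawara et al.~\cite{source} replaced the quadtree by a kd-tree and observed better recall on text data.
Their main theorem bounds the factor by $O(D^{1-1/\log s}\log^2 s)$ in dimension $D$, under an assumption on how the cells shrink.
All these factors are independent of $n$, but they grow with $s$ and rely on the coordinates of the ground space.

Replacing the tree by a fixed sparse graph does not remove the growth.
In a general metric, a graph with a nearly linear number of edges may have to stretch some distances by $\Omega(\log s/\log\log s)$.

In this paper, we propose \emph{Shortcut-Flowtree}, which chooses a different sparse graph for each candidate without reading that candidate's cost matrix.
Starting from a tree plan, it samples points in proportion to the cost of the flow leaving them, joins them to precomputed lists of query points, and solves again.
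One round turns a flow of cost $c$ into a flow of cost about $5W_1+O(\eps)\,c$.
The error of the initial tree therefore decays geometrically.

Section 2 fixes notation and reviews earlier approximations.
Section 3 describes the method and proves its accuracy.
Section 4 lowers the factor for large datasets.
The paper is theoretical and reports no experiments.

Our contributions are the following.
\begin{itemize}
\item We prove that Shortcut-Flowtree finds a $(5+\eps)$-approximate nearest neighbor in any ground metric, with arbitrary weights and no assumption on the tree (Theorem~\ref{thm:main}). It takes nearly linear time per candidate, in addition to one table of $Ns$ distances per query. Polynomial preprocessing of the dataset removes this additional query cost (Corollary~\ref{cor:offline}).
\item We give a deterministic $(3+\eps)$-approximate search for datasets whose size is a large enough power of $s$. It also works in any metric, and its amortized time per candidate is almost linear (Theorem~\ref{thm:batch}).
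\item For $\ell_1^D$, the setting of~\cite{source}, we replace the table by a structure whose construction cost does not involve $N$ beyond logarithms. For large datasets the factor remains $3+\eps$ (Corollary~\ref{cor:l1}).
\end{itemize}

\section{Related Work}
This section defines the problem and states the earlier results that we use or compare against.

\subsection{Definition and Computational Complexity of OT}
Let $(X,d)$ be a metric space of $N$ points that contains all supports, and let $2\le s\le N$.
We write $Y=\Supp(\nu)$ and assume $|Y|\ge2$, since otherwise the transport plan is unique.
We put $d(x,S)=\min_{y\in S}d(x,y)$ and $d(x,\emptyset)=\infty$.
Operations on real numbers have unit cost, and $\tO$ hides powers of $\log N$.

\begin{dfn}[Transport on a graph]
Let $G$ be a connected undirected graph on $V\subseteq X$, and let $b\in\mathbb R^V$ have sum zero.
A \emph{flow for $b$} assigns numbers $F(u,v)\ge0$ to both orientations of the edges so that $\sum_v(F(u,v)-F(v,u))=b(u)$ for every $u$.
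Its cost is $\cost(F)=\sum_{u,v}F(u,v)d(u,v)$, and $\|b\|_G$ denotes the minimum cost.
\end{dfn}

\begin{dfn}[Wasserstein distance]
For the complete graph we write $\|b\|$, and we set $W_1(\mu,\nu)=\|\mu-\nu\|$.
\end{dfn}

By the triangle inequality, this equals the usual minimum over couplings and does not depend on $V$.
In particular, every flow for $\mu-\nu$ costs at least $W_1(\mu,\nu)$.
Linear programming duality gives
\begin{equation}\label{eq:dual}
\|b\|_G=\max\bigl\{\langle f,b\rangle : |f(u)-f(v)|\le d(u,v)\text{ for every edge $uv$ of }G\bigr\}.
\end{equation}
Transport on a sparse graph can be approximated quickly.
We use the following results of Fox, which build on work of Sherman~\cite{sherman} and Zuzic~\cite{zuzic}.

\begin{fact}[Transport solver and cost approximator~\cite{fox}]\label{fact:fox}
Let $G$ be connected, with $v$ vertices, $m$ edges and positive real edge lengths.
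\begin{enumerate}
\item[(a)] Given a zero-sum $b$ and $\eta\in(0,1)$, a deterministic algorithm finds a flow for $b$ of cost at most $(1+\eta)\|b\|_G$ in time $O(\eta^{-2}m\log^{O(1)}v)$.
\item[(b)] In deterministic time $O(m\log^{O(1)}v)$ one can construct a linear map $Q$ such that $\|b\|_G\le\|Qb\|_1\le O(\log^3v)\|b\|_G$ for all zero-sum $b$. Products with $Q$ and $Q^\top$ take time $O(m\log^5v)$.
\end{enumerate}
\end{fact}

\subsection{Approximation via Tree Embedding}
Flowtree~\cite{backurs} processes a tree from the leaves to the root and matches as much mass as possible at each node.
The resulting coupling has at most $2s$ nonzero entries, and its cost in $d$ is the estimate.
In $\mathbb R^D$ this takes $O(s(D+H))$ time for a tree of height $H$.
Since the estimate is never too small, search accuracy depends only on the estimate for the true nearest neighbor.
We use this observation of Backurs et al.\ as well.

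The nearly logarithmic bound of Chen et al.~\cite{chen} comes from data-dependent edge weights.
Jayaram et al.~\cite{jwz} obtained a factor of the same form with query time sublinear in $n$ and polynomial in $sD$.
Our methods, like Flowtree, examine every candidate.
In fixed dimension, Indyk~\cite{indyk} estimated the matching cost within a constant factor by importance sampling guided by a crude approximation.
We also let a crude solution guide the sampling, although we use the sample to choose edges.

\subsection{Approximation via Sparse Graphs}
Every metric on $s$ points has a graph with $O(s^{1+1/k})$ edges that stretches distances by at most $2k-1$, and a greedy algorithm finds such a \emph{spanner}~\cite{althofer}.
With Fact~\ref{fact:fox}, this gives a factor $O(k)$ in time $\tO(s^{1+1/k})$ after preprocessing.
Graphs of large girth show that this trade-off is optimal for spanners up to a constant factor in the stretch.
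Spanners can be constructed in subquadratic time in Euclidean space~\cite{hpis} and in metrics with fast nearest-neighbor algorithms~\cite{apsz}.
A constant stretch still costs a polynomial factor above linear time.

Other methods with constant accuracy are slower.
Beretta et al.~\cite{beretta} achieve $1+\eps$ in $\ell_1$ and $\ell_2$, with a time exponent that tends to $2$ as $\eps\to0$.
Agarwal et al.~\cite{acry} achieve $4+\eps$ for every $p$-Wasserstein distance in any metric, in quadratic time.
We know of no published constant-factor guarantee for general metrics with nearly linear time per candidate, even after polynomial preprocessing.

Several of our ingredients are borrowed.
Sharing one table of ground-set-to-query distances among all candidates is used for relaxations of $W_1$ by Atasu and Mittelholzer~\cite{atasu}.
Our landmarks adapt the center selection of Thorup and Zwick~\cite{tz}.
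Solving a linear program on sampled constraints follows Clarkson~\cite{clarkson}, and our union bound is an $\eps$-net argument in the sense of Haussler and Welzl~\cite{hw}.

\section{Proposed Method}
We first construct the lists from which shortcuts are drawn and give the algorithm.
We then explain why it is fast and prove its accuracy.

\subsection{Landmark and Shortcut Construction}
Let $h=\lceil\log_2|Y|\rceil$.
For each level $0\le i<h$ we choose \emph{landmark sets} $L_i\subseteq Y$ and $Z_i\subseteq X$, and define the lists
\begin{equation}\label{eq:list}
B_i(x)=\bigl\{y\in Y: d(x,y)<\max\{d(x,L_i),\,d(y,Z_i)\}\bigr\}\qquad(x\in X).
\end{equation}
We also put $B_h(x)=Y$.
Thus, if $y\notin B_i(x)$, both $x$ and $y$ have a level-$i$ landmark within distance $d(x,y)$.

\begin{lem}[Few landmarks and short lists]\label{lem:land}
With $Ns$ distance evaluations and $\tO(Ns)$ expected time, one can compute nonempty landmark sets and all their lists so that
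\[
|L_i|+|Z_i|=O(2^{-i}s\log N)\quad(0\le i<h),\qquad |B_i(x)|\le2^i\quad(0\le i\le h,\ x\in X).
\]
\end{lem}

\begin{proof}
Tabulate $d$ on $X\times Y$.
Fix $i<h$, put $t=\lceil8s/2^i\rceil$, and start with $L_i=Z_i=\emptyset$.
Let $U=\{x:|B_i(x)|>2^i\}$, which is initially $X$.
Adding landmarks can only shrink the lists, and hence $U$.

An \emph{attempt} adds $t$ independent uniform points of $Y$ to $L_i$, and $t$ independent uniform points of $U$ to $Z_i$.
Let $(x,y)$ be uniform in $U\times Y$ and independent of these points, where $U$ is the set before the attempt.
By symmetry, $y$ is strictly closer to $x$ than all $t$ new points of $L_i$ with probability at most $1/(t+1)$.
Likewise, $x$ is strictly closer to $y$ than all $t$ new points of $Z_i$ with probability at most $1/(t+1)$.
The new lists therefore satisfy
\[
\mathbb E\,|B_i(x)|\le\frac{2s}{t+1}\le\frac{2^i}{4}.
\]
By Markov's inequality, the expected fraction of $U$ that survives is at most $1/4$.
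So at most half of $U$ survives with probability at least $1/2$.
We keep the attempt in that case and undo it otherwise.
After at most $1+\log_2N$ kept attempts, $U$ is empty.
Each attempt takes $O(Ns)$ time, and the claims follow.
\end{proof}

We also store a point $\lambda_i(x)\in L_i$ nearest to each $x\in X$, a point $z_i(y)\in Z_i$ nearest to each $y\in Y$, a point $\pi(x)\in Y$ nearest to each $x\in X$, and a minimum spanning tree of $Y$.
Together with the distances and the lists, these form the \emph{table of $\nu$}.
It is shared by all candidates.

Now fix a candidate $\mu$.
Let $P$ be any coupling of $\mu$ and $\nu$ with at most $2s$ nonzero entries, such as the plan of kd-Flowtree or of Flowtree on any other tree.
The \emph{base graph} $G_0$ has vertex set $V=\Supp(\mu)\cup Y\cup\bigcup_{i<h}Z_i$ and the following edges:
\begin{itemize}
\item the pairs used by $P$, the spanning tree of $Y$, and $\{u,\pi(u)\}$ for $u\in V$;
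\item $\{u,\lambda_i(u)\}$ and $\{y,z_i(y)\}$ for $u\in V$, $y\in Y$ and $0\le i<h$;
\item $\{u,y\}$ for $u\in V$ and $y\in B_0(u)$.
\end{itemize}
Loops and repeated edges are always discarded.
The graph $G_0$ is connected, with $O(s\log N)$ vertices and $\tO(s)$ edges.

Given $\eps,\delta\in(0,1)$, set $\eta=\eps/100$, $R=\lceil\log_2s\rceil$, and
\begin{equation}\label{eq:ti}
M_i=|L_{i-1}\cup Z_{i-1}|,\qquad
t_i=\left\lceil\frac h\eta\Bigl(M_i\ln(1+Ns)+\ln\frac{hR}{\delta}\Bigr)\right\rceil\qquad(1\le i\le h).
\end{equation}
In Algorithm~\ref{alg}, $\mathrm{Solve}(G)$ is the flow for $\mu-\nu$ given by Fact~\ref{fact:fox}(a).

\begin{algorithm}[ht]
\caption{Shortcut-Flowtree}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The table of $\nu$, a candidate $\mu$, and an initial plan $P$
\STATE $G\gets G_0$; \ $F\gets$ the cheaper of $P$ and $\mathrm{Solve}(G)$
\FOR{$R$ rounds, stopping early if $\cost(F)=0$}
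  \STATE $m(u)\gets\sum_vF(u,v)\,d(u,v)/\cost(F)$ for every $u\in V$
  \FOR{$i=1,\dots,h$}
    \STATE Draw $t_i$ independent points from the distribution $m$
    \STATE For each drawn point $u$, add to $G$ the edges $\{u,y\}$ with $y\in B_i(u)$
  \ENDFOR
  \STATE $F\gets$ the cheaper of $F$ and $\mathrm{Solve}(G)$
\ENDFOR
\RETURN $F$ and $\widehat W_1(\mu,\nu)=\cost(F)$
\end{algorithmic}
\end{algorithm}

\subsection{Advantages of Shortcut-Flowtree}
The speed comes from a balance between list length and sample size.
A point drawn at level $i$ contributes up to $2^i$ edges, but only about $s/2^i$ points are drawn.
So few suffice because, for a pair that first appears in a list at level $i$, we can replace both endpoints by nearby landmarks.
A dual potential then has only $M_i=\tO(s/2^i)$ relevant values.

The girth obstruction does not apply, because $G$ has to serve only the one demand $\mu-\nu$.
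It may stretch many distances badly.
The proof needs only that the points at which a dual potential is too steep carry a small share of the current cost.
Finally, if $P$ is the kd-Flowtree plan, our estimate always lies between $W_1(\mu,\nu)$ and the kd-Flowtree estimate.

\subsection{Accuracy of Nearest-Neighbor Search with Shortcut-Flowtree}
Let $\mu^*$ be a true nearest neighbor of $\nu$, and let $\mu'$ be a candidate with the smallest estimate.
We recall the earlier guarantee for comparison only.

\begin{thm}[Search accuracy of kd-Flowtree, as stated in~\cite{source}]
Let the ground space be $\ell_1^D$.
Suppose that the weights of each distribution are multiples of $1/s'$ for some $s'\le s$, and that each split halves the expected length of its cell along the chosen axis.
Then kd-Flowtree satisfies $W_1(\mu',\nu)\le O(D^{1-1/\log s}\log^2s)\,W_1(\mu^*,\nu)$ with probability at least $0.99$.
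\end{thm}

Our main theorem drops all three hypotheses and replaces the factor by a constant.

\begin{thm}[Search accuracy of Shortcut-Flowtree]\label{thm:main}
Let the ground metric and the weights be arbitrary, and let $\eps,\delta\in(0,1)$.
The table of $\nu$ is built with $Ns$ distance evaluations in $\tO(Ns)$ expected time.
For each candidate $\mu$, Algorithm~\ref{alg} then takes $\tO(\eps^{-3}s\log(2/\delta))$ time and evaluates no further distances.
Its output always satisfies $\widehat W_1(\mu,\nu)\ge W_1(\mu,\nu)$, and it satisfies $\widehat W_1(\mu,\nu)\le(5+\eps)W_1(\mu,\nu)$ with probability at least $1-\delta$.
Consequently, for every dataset size, with probability at least $1-\delta$,
\[
W_1(\mu',\nu)\le(5+\eps)\,W_1(\mu^*,\nu).
\]
\end{thm}

\begin{proof}
We proceed in four steps.
\begin{enumerate}
\item We show that, after one round of sampling, every feasible dual potential has a small exceptional set.
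\item We bound the slope of the potential outside this set by $5$.
\item We charge the exceptional set to the current flow.
\item We solve the resulting recurrence and count the operations.
\end{enumerate}
Write $b=\mu-\nu$ and $W=\|b\|$.
In steps (1)--(3) we fix one round and condition on everything before it.
Thus the flow $F$, its cost $c>0$ and the distribution $m$ are fixed.
Let $G$ be the graph after the edges of this round have been added.
It contains $G_0$ and all edges used by $F$.

\medskip\noindent\textbf{(1) Probability bound.}
Fix $1\le i\le h$, and abbreviate $\lambda=\lambda_{i-1}$ and $z=z_{i-1}$.
For $f:V\to\mathbb R$, let $E_i(f)$ be the set of $u\in V$ such that some $y\in B_i(u)$ satisfies
\begin{equation}\label{eq:viol}
f(\lambda(u))-f(z(y))>d(\lambda(u),u)+d(u,y)+d(y,z(y)).
\end{equation}
This set is determined by the truth values of at most $Ns$ strict linear inequalities in the $M_i$ values of $f$ on $L_{i-1}\cup Z_{i-1}$.

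To count the patterns of truth values, choose one point of $\mathbb R^{M_i}$ for each pattern that occurs, and raise all right-hand sides by a sufficiently small amount.
The chosen points keep their patterns and now lie in distinct open cells of an arrangement of at most $Ns$ hyperplanes.
Hence, as $f$ varies, the number of distinct sets $E_i(f)$ is at most
\[
\sum_{j\le M_i}\binom{Ns}{j}\le(1+Ns)^{M_i}.
\]
This family of sets does not depend on the sample.
A fixed set of $m$-measure greater than $\eta/h$ avoids all $t_i$ drawn points with probability at most $e^{-t_i\eta/h}$.
By \eqref{eq:ti} and a union bound over sets and levels, the following holds with probability at least $1-\delta/R$:
for all $i$ and $f$, if $E_i(f)$ contains no point drawn at level $i$, then $m(E_i(f))\le\eta/h$.

Assume this event, and let $f$ attain the maximum in \eqref{eq:dual} for $G$.
If $u$ was drawn at level $i$ and $y\in B_i(u)$, then $\lambda(u),u,y,z(y)$ is a walk in $G$, possibly with repeated vertices.
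Summing the dual constraints along it shows that \eqref{eq:viol} fails.
So $E_i(f)$ contains no point drawn at level $i$, and
\begin{equation}\label{eq:small}
m(E)\le\eta,\qquad\text{where }E=\bigcup_{i=1}^hE_i(f).
\end{equation}

\medskip\noindent\textbf{(2) Slope bound.}
We claim that
\begin{equation}\label{eq:slope}
f(u)-f(y)\le5\,d(u,y)\qquad\text{for all }u\in V\setminus E\text{ and }y\in Y.
\end{equation}
Let $i$ be the least level with $y\in B_i(u)$. It exists because $B_h(u)=Y$.
If $i=0$, then $u=y$ or $\{u,y\}$ is an edge of $G_0$, and the claim holds.
Otherwise $y\notin B_{i-1}(u)$.
With $\lambda=\lambda_{i-1}$ and $z=z_{i-1}$, definition \eqref{eq:list} shows that $d(u,\lambda(u))$ and $d(y,z(y))$ are both at most $d(u,y)$.
Using the landmark edges of $G_0$ and then $u\notin E_i(f)$, we obtain
\begin{align*}
f(u)-f(y)&\le d(u,\lambda(u))+\bigl[f(\lambda(u))-f(z(y))\bigr]+d(z(y),y)\\
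&\le2\,d(u,\lambda(u))+d(u,y)+2\,d(y,z(y))\le5\,d(u,y).
\end{align*}

\medskip\noindent\textbf{(3) Cost bound for one round.}
Define two functions on $V$ by
\[
g(u)=\min_{y\in Y}\{f(y)+5\,d(u,y)\},\qquad \psi(u)=\max\{f(u)-g(u),\,0\}.
\]
The function $g$ is $5$-Lipschitz for $d$, so $\langle g,b\rangle\le5W$.
We have $f\le g+\psi$ everywhere.
Equality holds on $Y$, because $g\le f$ there.
Since $\nu$ is supported on $Y$,
\[
\|b\|_G=\langle f,\mu\rangle-\langle f,\nu\rangle\le\langle g+\psi,b\rangle\le5W+\langle\psi,b\rangle.
\]
By \eqref{eq:slope}, $\psi$ vanishes outside $E$.
As $\psi\ge0$, it follows that $\psi(u)-\psi(v)\le0$ whenever $u\notin E$.
On every edge of $G$ we also have
\[
|\psi(u)-\psi(v)|\le|f(u)-f(v)|+|g(u)-g(v)|\le6\,d(u,v).
\]
Because $F$ is a flow for $b$ on $G$,
\[
\langle\psi,b\rangle=\sum_{u,v}F(u,v)\bigl(\psi(u)-\psi(v)\bigr)\le6\sum_{u\in E}\sum_vF(u,v)\,d(u,v)=6c\,m(E).
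\]
Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:round}
\|b\|_G\le5W+6\eta c.
\end{equation}

\medskip\noindent\textbf{(4) Approximation bound and running time.}
Let $c_j$ be the cost after $j$ rounds.
A flow of cost zero is optimal, so we may ignore early stopping.
On the minimum spanning tree path between two points of $Y$, no edge is longer than the distance between those points.
Therefore $G_0$ joins any $x\in\Supp(\mu)$ to any $y\in Y$ by a path of length at most
\[
d(x,\pi(x))+(s-1)\,d(\pi(x),y)\le(2s-1)\,d(x,y).
\]
Routing an optimal coupling along these paths gives $c_0\le(1+\eta)(2s-1)W\le3sW$.

With probability at least $1-\delta$, inequality \eqref{eq:round} holds in all rounds.
Then $c_j\le5(1+\eta)W+7\eta\,c_{j-1}$ for every $j\geq1$.
Since $(7\eta)^R\le0.14\,\eps\,2^{-R}\le0.14\,\eps/s$,
\[
c_R\le\frac{5(1+\eta)}{1-7\eta}\,W+(7\eta)^R\,3sW\le(5+0.44\eps)W+0.42\eps W\le(5+\eps)W.
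\]
The output is the cost of a flow, so it is always at least $W$.
Applying the upper bound to $\mu^*$ alone yields
\[
W_1(\mu',\nu)\le\widehat W_1(\mu',\nu)\le\widehat W_1(\mu^*,\nu)\le(5+\eps)W_1(\mu^*,\nu).
\]

By Lemma~\ref{lem:land} and $2^h<2s$, one round adds at most
\[
\sum_{i=1}^h2^it_i=O\Bigl(\frac{hs}{\eta}\Bigl(h\log^2N+\log\frac{hR}\delta\Bigr)\Bigr)
\]
edges.
Every edge has an endpoint in $Y$, so its length is in the table.
The running time is dominated by $R+1$ calls to the solver on graphs with $\tO(\eps^{-1}s\log(2/\delta))$ edges.
\end{proof}

For fixed $\eps$ and $\delta$, a whole search thus takes $\tO((N+n)s)$ expected operations and distance evaluations.
The table is asymptotically free when $N=O(n)$, as for a large corpus over a fixed vocabulary.
For other values of $N$, its cost can be moved to preprocessing.

\begin{cor}[Search with a preprocessed dataset]\label{cor:offline}
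After $nNs$ distance evaluations and $\tO(nNs)$ expected preprocessing time, any query supported on at most $s$ points of $X$ can be answered in $\tO(\eps^{-3}ns)$ time.
The answer is a $(5+\eps)$-approximate nearest neighbor with probability at least $0.99$.
\end{cor}

\begin{proof}
Build the table of every candidate, and exchange the roles of $\mu$ and $\nu$ in Algorithm~\ref{alg}.
\end{proof}

\section{Extensions for Large Datasets}
When $n$ is large compared with $s$, the candidates can share more work.
We first move every candidate onto $Y$, so that all transport problems have the same cost matrix.

\subsection{Projection onto the Query Support}
For a map $\sigma:\Supp(\mu)\to Y$, let $\sigma\mu$ be the image of $\mu$, and put $C_\sigma=\sum_x\mu(x)\,d(x,\sigma(x))$.

\begin{lem}[Cost of projection]\label{lem:proj}
If $w\ge\|\sigma\mu-\nu\|$, then $C_\sigma+w\ge W_1(\mu,\nu)$.
If $w\le\beta\|\sigma\mu-\nu\|$ and $d(x,\sigma(x))\le a\,d(x,Y)$ for all $x\in\Supp(\mu)$, then
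\[
C_\sigma+w\le\bigl(a+\beta(1+a)\bigr)\,W_1(\mu,\nu).
\]
\end{lem}

\begin{proof}
The first claim follows from $\|\mu-\sigma\mu\|\le C_\sigma$ and the triangle inequality.
Every coupling moves the mass at $x$ by at least $d(x,Y)$, so $C_\sigma\le aW_1(\mu,\nu)$.
The second claim now follows from $\|\sigma\mu-\nu\|\le C_\sigma+W_1(\mu,\nu)$.
\end{proof}

\subsection{Accuracy of Deterministic Batched Search}
Cuturi~\cite{cuturi} observed that Sinkhorn iterations for many histograms can be combined into matrix products.
We apply this idea to the soft-maximum descent for transport~\cite{sherman,becker,zuzic}, which has a multiplicative guarantee.
The saving comes from the following result.

\begin{fact}[Rectangular matrix multiplication~\cite{lotti}]\label{fact:mm}
For every $\gamma>0$ there is an integer $\kappa$ such that an $s\times s$ matrix can be multiplied by an $s\times s^\kappa$ matrix with $O(s^{\kappa+1+\gamma})$ arithmetic operations.
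\end{fact}

Let $\Phi$ be the ratio of the largest to the smallest nonzero distance in $Y$.

\begin{thm}[Deterministic search accuracy]\label{thm:batch}
Fix $\eps,\gamma\in(0,1)$.
There is a constant $\kappa$ such that the following holds for $n\ge s^\kappa$, in any ground metric and with arbitrary weights.
A deterministic algorithm uses $Ns$ distance evaluations and $O(Ns+ns^{1+\gamma}\log(2\Phi))$ operations, and computes for every candidate $\mu$ an estimate between $W_1(\mu,\nu)$ and $(3+\eps)W_1(\mu,\nu)$.
In particular,
\[
W_1(\mu',\nu)\le(3+\eps)\,W_1(\mu^*,\nu).
\]
\end{thm}

\begin{proof}
Compute the nearest-point map $\pi:X\to Y$ and put $\eta=\eps/14$.
We estimate $\|b\|$ from above within a factor $\beta=(1+\eta)^3\le1+\eps/2$ for each of the $n$ vectors $b=\pi\mu-\nu$.
Lemma~\ref{lem:proj} with $a=1$ then gives the theorem.
Zero vectors need no work, so assume $b\ne0$.

\medskip\noindent\textbf{(1) A descent direction.}
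Apply Fact~\ref{fact:fox}(b) to a greedy spanner of $Y$ with $O(s)$ edges and stretch $O(\log s)$.
This takes $O(s^4)$ time, once.
It gives a map $Q$ and a number $\alpha=O(\log^4s)$ with $\|r\|\le\|Qr\|_1\le\alpha\|r\|$ for all zero-sum $r\in\mathbb R^Y$.
Put $\phi_r=\alpha^{-1}Q^\top\operatorname{sign}(Qr)$.
Writing $\mathbf 1_x$ for the unit vector at $x$, we have
\[
\langle\phi_r,r\rangle=\alpha^{-1}\|Qr\|_1,\qquad
|\phi_r(x)-\phi_r(y)|\le\alpha^{-1}\|Q(\mathbf 1_x-\mathbf 1_y)\|_1\le d(x,y).
\]

\medskip\noindent\textbf{(2) Testing a value.}
For distinct $x,y\in Y$, let $\ell_{xy}$ be $d(x,y)$ rounded up to an integer power of $1+\eta$.
With sums over ordered pairs, define
\[
\Psi(f)=\ln\sum_{x\ne y}\exp\frac{f(x)-f(y)}{\ell_{xy}},\qquad\text{so that}\qquad
\nabla\Psi(f)=\sum_{x\ne y}p_{xy}\frac{\mathbf 1_x-\mathbf 1_y}{\ell_{xy}},
\]
where the probabilities $p_{xy}$ are proportional to the exponentials.
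The gradient has sum zero, and $\|\nabla\Psi(f)\|\le1$.

To test a value $\tau>0$, put $\theta=\eta/\alpha$, start from $f=0$, and repeat the following at most $T=\lfloor4\theta^{-2}\ln s\rfloor+1$ times.
Compute $r=b/\tau-\nabla\Psi(f)$.
If $\|Qr\|_1\le\eta$, accept $\tau$ and stop.
Otherwise replace $f$ by $f+\theta\phi_r$.

If $\tau$ is accepted, then $\|b\|\le\tau(\|\nabla\Psi(f)\|+\|r\|)\le(1+\eta)\tau$.
Suppose it is not accepted.
In each iteration the variable $\xi_{xy}=(\phi_r(x)-\phi_r(y))/\ell_{xy}$ lies in $[-1,1]$, so Hoeffding's lemma gives
\[
\Psi(f+\theta\phi_r)-\Psi(f)=\ln\mathbb E_p\,e^{\theta\xi}\le\theta\langle\nabla\Psi(f),\phi_r\rangle+\theta^2/2.
\]
Hence $\Psi(f)-\langle f,b\rangle/\tau$ decreases by at least $\theta\langle\phi_r,r\rangle-\theta^2/2\ge\theta^2/2$.
This quantity starts below $2\ln s$, so it is negative after $T$ iterations.
If $\Lip(f)$ is the Lipschitz constant of the final $f$, then
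\[
\Lip(f)\,\|b\|\ge\langle f,b\rangle>\tau\,\Psi(f)\ge\tau\,\Lip(f)/(1+\eta).
\]
The strict inequality forces $\Lip(f)>0$, and so $\tau<(1+\eta)\|b\|$.

Thus every $\tau\ge(1+\eta)\|b\|$ is accepted.
We test $\tau=(1+\eta)^j\|Qb\|_1/\alpha$ for $0\le j\le\lceil\log_{1+\eta}\alpha\rceil+1$.
The first value is at most $\|b\|$, and the last is at least $(1+\eta)\|b\|$.
For the smallest accepted $\tau$, the number $w=(1+\eta)\tau$ therefore lies between $\|b\|$ and $(1+\eta)^3\|b\|$.

\medskip\noindent\textbf{(3) Sharing the gradients.}
Each candidate needs $\log^{O(1)}s$ iterations.
Apart from the gradient, an iteration takes $s\log^{O(1)}s$ time.
The rounded lengths take $O(\log(2\Phi))$ values $\ell$.
Let $A_\ell$ be the symmetric $0/1$ matrix that marks the pairs with $\ell_{xy}=\ell$, and put $u_\ell=e^{f/\ell}$ and $v_\ell=e^{-f/\ell}$ entrywise.
With $\odot$ denoting the entrywise product,
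\[
\nabla\Psi(f)=\frac{\sum_\ell\ell^{-1}\bigl(u_\ell\odot A_\ell v_\ell-v_\ell\odot A_\ell u_\ell\bigr)}{\sum_\ell u_\ell^\top A_\ell v_\ell}.
\]
The matrices $A_\ell$ do not depend on the candidate.
If all candidates advance together, one iteration multiplies each $A_\ell$ by a matrix with at most $2n$ columns.
Apply Fact~\ref{fact:mm} with $\gamma/2$ to blocks of columns.
When $n\ge s^\kappa$, each such product costs $O(ns^{1+\gamma/2})$.
The remaining factor $s^{\gamma/2}$ absorbs the powers of $\log s$, and taking $\kappa\ge4$ absorbs step (1).
\end{proof}

The exponentials in step (3) need not be huge.
The function $f$ is $\Lambda$-Lipschitz with $\Lambda=T\theta=\log^{O(1)}s$.
On a pair marked by $A_\ell$, the integer $\lfloor f/(\Lambda\ell)\rfloor$ therefore changes by at most one, and the change is determined by its residues modulo $3$.
Splitting each vector into three parts by this residue lets us reduce $f/\ell$ modulo $\Lambda$ before exponentiating.

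\subsection{Search in $\ell_1^D$ without the Distance Table}
In the last proof, the term $Ns$ is needed only to compute $\pi$.
In $\ell_1^D$ an approximate projection is cheaper.
The next lemma is a version of known results of Kushilevitz et al.~\cite{kor} and Har-Peled et al.~\cite{him}.
We include a proof of the form we need.

\begin{lem}[Approximate projection]\label{lem:ann}
Let $X\subset\ell_1^D$ and fix $\eta\in(0,1/3]$.
After $\tO(Ds^{O(1)})$ preprocessing of $Y$, one can compute for any $x\in X$, in $\tO(D)$ time, a point $\sigma(x)\in Y$ such that $d(x,\sigma(x))\le(1+5\eta)\,d(x,Y)$ with probability at least $1-1/(200s)$.
\end{lem}

\begin{proof}
For each nonzero distance $\Delta$ in $Y$, take the radii $(1+\eta)^j\Delta/8$ for $j=0,1,\dots$, up to the first one that is at least $\Delta/\eta$.
There are $O(s^2)$ radii in total.

For a radius $r$, take a randomly shifted grid of side $r/\eta$ and label its cells by independent random bits.
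The bits are generated on demand and kept in a balanced search tree.
Two points at distance $t$ share a cell with probability between $1-\eta t/r$ and $e^{-\eta t/r}$.
So their bits differ with probability at most $\eta/2$ if $t\le r$, and at least $(\eta+\eta^2)/2$ if $t\ge(1+3\eta)r$.
Concatenate $k=O(\eta^{-4}\log(s/\eta))$ independent such bits into a code.
For each of the $2^k=s^{O(1)}$ strings, store a point of $Y$ whose code is within Hamming distance $k(\eta/2+\eta^2/4)$, if one exists.

Fix $x$, and apply Hoeffding's inequality with a union bound over all radii and all points of $Y$.
With probability at least $1-1/(200s)$, every lookup of the code of $x$ is correct in the following sense: it returns a point within $(1+3\eta)r$ of $x$, or it fails and $d(x,Y)\ge r$.
Add a radius $0$ that always fails, and a radius $\infty$ that returns an arbitrary point.
Binary search finds consecutive radii $r'<r$ such that $r'$ fails and $r$ returns a point $y$.
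Set $\sigma(x)=y$.

Let $y^*\in Y$ be nearest to $x$, and put $\Delta=d(y,y^*)\le2\,d(x,y)\le4r$.
If $\Delta\le\eta r'$, then $d(x,y)\le(1+\eta)\,d(x,Y)$.
Otherwise $\Delta/8$ is a radius smaller than $r$, so $\Delta/8\le r'<\Delta/\eta$.
One of the radii for $\Delta$ then lies in $(r',(1+\eta)r']$.
Hence $r\le(1+\eta)r'$, and $d(x,y)\le(1+3\eta)(1+\eta)\,d(x,Y)\le(1+5\eta)\,d(x,Y)$.
\end{proof}

\begin{cor}[Search accuracy in $\ell_1^D$]\label{cor:l1}
Fix $\eps,\gamma\in(0,1)$.
There is a constant $\kappa$ such that, for $X\subset\ell_1^D$, arbitrary weights and $n\ge s^\kappa$, each of the following can be found with probability at least $0.99$, without preprocessing the dataset:
\begin{enumerate}
\item[(a)] an $(11+\eps)$-approximate nearest neighbor, in expected total time $\tO(nsD)$;
\item[(b)] a $(3+\eps)$-approximate nearest neighbor, in total time $\tO(nsD)+O(ns^{1+\gamma}\log(2\Phi))$.
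\end{enumerate}
\end{cor}

\begin{proof}
Project every candidate with Lemma~\ref{lem:ann}.
With probability at least $0.995$, its guarantee holds for all points of $\Supp(\mu^*)$.
Estimate each $\|\sigma\mu-\nu\|$ from above.
For (a), use Theorem~\ref{thm:main} with ground set $Y$ and $\delta=0.005$.
For (b), use steps (1)--(3) in the proof of Theorem~\ref{thm:batch}.
By Lemma~\ref{lem:proj}, no candidate is underestimated.
For $\mu^*$, that lemma applies with $a$ arbitrarily close to $1$ and with $\beta$ arbitrarily close to $5$ or to $1$, respectively.
This gives the two factors.
For large enough $\kappa$, the work done once per query is absorbed in the stated times.
\end{proof}

Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering\small
\caption{Search accuracy and cost for fixed $\eps$ and $\gamma$. The first three rows assume uniform weights, and $H$ is the tree height. The spanner row uses Lemma~\ref{lem:proj}.}\label{tab}
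\vspace{0.2cm}
\begin{tabular}{lllll}
\toprule
Method & Metric & Factor & Time per candidate & Also requires\\
\midrule
kd-Flowtree~\cite{source} & $\ell_1^D$ & $O(D^{1-1/\log s}\log^2s)$ & $O(s(D+H))$ & halving assumption\\
Flowtree~\cite{backurs} & $\ell_1^D$ & $O(\log^2s)$ & $O(s(D+H))$ & \\
Flowtree~\cite{chen} & $\ell_1^D$ & $\log s\,(\log\log s)^{O(1)}$ & $O(s(D+H))$ & \\
Spanner~\cite{althofer,fox} & any & $O(k)$ & $\tO(s^{1+1/k})$ & $Ns$ distances\\
\midrule
Theorem~\ref{thm:main} & any & $5+\eps$ & $\tO(s)$ & $Ns$ distances\\
Theorem~\ref{thm:batch} & any & $3+\eps$, deterministic & $O(s^{1+\gamma}\log2\Phi)$ & $Ns$ distances, $n\ge s^\kappa$\\
Corollary~\ref{cor:l1}(a) & $\ell_1^D$ & $11+\eps$ & $\tO(sD)$ & $n\ge s^\kappa$\\
Corollary~\ref{cor:l1}(b) & $\ell_1^D$ & $3+\eps$ & $\tO(sD+s^{1+\gamma}\log2\Phi)$ & $n\ge s^\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
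We proposed Shortcut-Flowtree, which refines a tree plan with sampled edges and finds a $(5+\eps)$-approximate Wasserstein nearest neighbor in any ground metric.
For large datasets, batching lowers the factor to $3+\eps$ and removes the randomness.
These factors do not depend on the dataset size, the support size, the dimension or the weights.

The guarantees concern the new algorithms, not the unmodified kd-Flowtree estimate.
They require work that is shared among candidates or done in advance, and the hidden logarithmic factors and the exponent $\kappa$ may be large.
Practical performance remains to be tested.
We also do not know whether the constants $5$ and $3$ can be lowered at these running times.

\begin{thebibliography}{99}\small
\bibitem{acry} P.~K. Agarwal, O.~Chubet, S.~Raghvendra, and K.~Yao. A scalable constant-factor approximation algorithm for $W_p$ optimal transport. ICLR, 2026.
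\bibitem{althofer} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.} 9, 1993.
\bibitem{apsz} A.~Andoni, M.~Paez, K.~Singal, and T.~Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.
\bibitem{atasu} K.~Atasu and T.~Mittelholzer. Linear-complexity data-parallel earth mover's distance approximations. ICML, 2019.
\bibitem{backurs} A.~Backurs, Y.~Dong, P.~Indyk, I.~Razenshteyn, and T.~Wagner. Scalable nearest neighbor search for optimal transport. ICML, 2020.
\bibitem{becker} R.~Becker, S.~Forster, A.~Karrenbauer, and C.~Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. \emph{SIAM J. Comput.} 50, 2021.
\bibitem{beretta} L.~Beretta, V.~Cohen-Addad, R.~Jayaram, and E.~Waingarten. Approximating high-dimensional earth mover's distance as fast as closest pair. arXiv:2508.06774, 2025.
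\bibitem{chen} X.~Chen, R.~Jayaram, A.~Levi, and E.~Waingarten. New streaming algorithms for high dimensional EMD and MST. STOC, 2022.
\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NIPS, 2013.
\bibitem{fox} E.~Fox. A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs. ESA, 2024. arXiv:2307.07440.
\bibitem{him} S.~Har-Peled, P.~Indyk, and R.~Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. \emph{Theory of Computing} 8:321--350, 2012.
\bibitem{hpis} S.~Har-Peled, P.~Indyk, and A.~Sidiropoulos. Euclidean spanners in high dimensions. SODA, 2013.
\bibitem{hw} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
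\bibitem{indyk} P.~Indyk. A near linear time constant factor approximation for Euclidean bichromatic matching (cost). SODA, 2007.
\bibitem{jwz} R.~Jayaram, E.~Waingarten, and T.~Zhang. Data-dependent LSH for the earth mover's distance. STOC, 2024.
\bibitem{kor} E.~Kushilevitz, R.~Ostrovsky, and Y.~Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. \emph{SIAM J. Comput.} 30:457--474, 2000.
\bibitem{kusner} M.~Kusner, Y.~Sun, N.~Kolkin, and K.~Weinberger. From word embeddings to document distances. ICML, 2015.
\bibitem{lotti} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.} 23:171--185, 1983.
\bibitem{rubner} Y.~Rubner, C.~Tomasi, and L.~J. Guibas. The earth mover's distance as a metric for image retrieval. \emph{Int. J. Comput. Vis.} 40, 2000.
\bibitem{sherman} J.~Sherman. Generalized preconditioning and undirected minimum-cost flow. SODA, 2017.
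\bibitem{source} K.~Teshigawara, K.~Oh, K.~Kobayashi, and K.~Nakata. Kd-tree based Wasserstein distance approximation for high-dimensional data. arXiv:2601.12975, 2026.
\bibitem{tz} M.~Thorup and U.~Zwick. Compact routing schemes. SPAA, 2001.
\bibitem{zuzic} G.~Zuzic. A simple boosting framework for transshipment. ESA, 2023.
\end{thebibliography}

\end{document}
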